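# Factoring Averaged Operators: A Tight Converse to the Composition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition of averaged operators is averaged, and Huang, Ryu, and Yin used the scaled relative graph to show that the Ogura–Yamada coefficient for it is optimal. We prove a converse with optimal constants. Given $\theta_1,\dots,\theta_m$, we find the largest $\theta$ such that every $\theta$-averaged operator on a Hilbert space $\mathcal H$, linear or not, is the restriction of a composition of $\theta_1$-, …, $\theta_m$-averaged operators on a larger space. The space $\mathcal H^2$ always suffices. In particular, the averaged operators are exactly the restrictions of finite compositions of resolvents. We also show that every $\rho$-Lipschitz operator factors in this way into $m\ge3$ proximal operators if and only if $\rho\le\cos^m(\pi/m)$. It follows that every nonexpansive operator on $\mathbb R^d$ is a locally uniform limit of compositions of projections onto half-spaces of $\mathbb R^{2d+1}$.

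## 1. Introduction

A standard way to prove convergence of an optimization method is to write one iteration as a composition of resolvents, projections, and gradient steps. Each factor is averaged, so the composition is averaged, with the coefficient of Ogura and Yamada [18, 8]. Huang, Ryu, and Yin [12] proved that this coefficient is optimal. They computed the *scaled relative graph* (SRG) [20] of the class of compositions and found the smallest disk of an averaged class that contains it.

That result compares two sets in the plane. It does not say which *operators* arise as compositions. For instance, the compositions of resolvents might be a special part of the averaged class, satisfying inequalities among three or more points that the SRG cannot detect.

In this paper, we show that every averaged operator is a composition of resolvents once the intermediate points may leave the original space. The required number of factors is governed by the largest disk *inside* the SRG. For $m\ge2$, we obtain

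$$
\mathcal N_{\frac{1+\cos^m(\pi/m)}2}\ \subseteq\ \{\text{restrictions of compositions of $m$ resolvents}\}\ \subseteq\ \mathcal N_{\frac m{m+1}},
$$

where $\mathcal N_\theta$ is the class of $\theta$-averaged operators. The right inclusion is the known one. Neither coefficient can be improved.

Section 2 fixes notation and proves two lemmas. Section 3 treats factorization into averaged operators with arbitrary coefficients. Section 4 treats factorization into proximal operators and projections.

### 1.1 Contribution and prior work

The main results are Theorems 1 and 2, which give exact factorization thresholds, and the approximation result Theorem 3. The work on averagedness and SRGs in [8, 11, 12, 15, 18] deduces properties of a compound operator from those of its parts. To our knowledge, the reverse direction was open for nonlinear operators. For linear operators, the closest results are those of Kuo and Wu [14] and Oikhberg [19] on products of orthogonal projections.

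Several ingredients have precedents.

- Our lift to $\mathcal H^2$ adapts the "leapfrog" motion of Alexander [1], which Bezdek and Connelly [6] used to make a contraction of a finite set continuous in twice the dimension. We replace its semicircle by an extremal polygon read from the SRG.
- The optimality condition for this polygon is the boundary matching condition of Farouki and Pottmann [9] for Minkowski products.
- Proposition 1 adapts the simplex with flaps of Belk and Connelly [5].
- The idea of doubling the space to turn a monotone or Lipschitz map into a gradient appears in [10, 3].
- The shrinking sets in the proof of Theorem 3 are modeled on Moreau's sweeping process [16].

Theorem 3 is also a universal approximation theorem for neural networks whose layers are all nonexpansive in the Euclidean norm. The earlier results of this type that we know [2, 17] rest on lattice arguments for scalar-valued functions. Theorem 3 covers vector-valued maps.

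## 2. Preliminaries

We use [4] for standard facts. Throughout, $\mathcal H$ and $\mathcal K$ are real Hilbert spaces, operators are single-valued with full domain, and operator classes range over all Hilbert spaces.

For $\theta\in(0,1)$, an operator $T$ is *$\theta$-averaged* if $T=(1-\theta)I+\theta N$ with $N$ nonexpansive. Equivalently, $Q_\theta(x-x',Tx-Tx')\ge0$ for all $x,x'$, where

$$
\begin{aligned}
Q_\theta(u,v)&=\theta^2\|u\|^2-\|v-(1-\theta)u\|^2\\
&=\theta\big(\|u\|^2-\|v\|^2\big)-(1-\theta)\|u-v\|^2\\
&=2\theta\langle u-v,v\rangle-(1-2\theta)\|u-v\|^2 .
\end{aligned}\tag{1}
$$

The classes $\mathcal N_\theta$ increase with $\theta$. The class $\mathcal N_{1/2}$ consists of the resolvents of maximal monotone operators. It contains the class $\mathcal P$ of proximal operators $\operatorname{Prox}_f=(I+\partial f)^{-1}$ of closed proper convex functions, which in turn contains the projections $P_C$ onto nonempty closed convex sets. We write $\mathcal L_\rho$ for the class of $\rho$-Lipschitz operators. A product of classes denotes the class of compositions, with the rightmost factor applied first.

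We call $T:\mathcal H\to\mathcal H$ a *restriction* of $S:\mathcal K\to\mathcal K$ if $\mathcal H$ is a closed subspace of $\mathcal K$ and $Sx=Tx$ for all $x\in\mathcal H$. No projection is applied to the output, so $S$ and $T$ generate the same iterates from every point of $\mathcal H$. We write $\operatorname{Res}(\mathcal A)$ for the class of restrictions of operators in $\mathcal A$.

We regard $\mathbb C$ as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and we identify $\mathcal H^2$ with $\mathcal H\oplus i\mathcal H\supseteq\mathcal H$. Then

$$
\langle au,bv\rangle=\langle a,b\rangle\langle u,v\rangle\qquad(a,b\in\mathbb C,\ u,v\in\mathcal H).\tag{2}
$$

Given a nonexpansive $N$ on $\mathcal H$, put $p(x)=\frac12(x+Nx)$ and $q(x)=\frac12(x-Nx)$. Then $x=p(x)+q(x)$ and

$$
\langle p(x)-p(x'),\,q(x)-q(x')\rangle=\tfrac14\big(\|x-x'\|^2-\|Nx-Nx'\|^2\big)\ge0.\tag{3}
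$$

**Fact 1** ([18, 8]). *We have $\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1}\subseteq\mathcal N_\theta$, where $\frac\theta{1-\theta}=\sum_{k=1}^m\frac{\theta_k}{1-\theta_k}$.*

**Fact 2** (Kirszbraun–Valentine [13]). *A nonexpansive map from a subset of $\mathcal K$ into $\mathcal K$ has a nonexpansive extension to $\mathcal K$.*

**Fact 3** ([7]). *Cyclic projections onto finitely many closed convex subsets of $\mathbb R^n$ with nonempty intersection converge to a point of the intersection.*

### 2.1 Scaled relative graph

The SRG of $T$ is

$$
\mathcal G(T)=\left\{\frac{\|Tx-Tx'\|}{\|x-x'\|}\,e^{\pm i\angle(Tx-Tx',\,x-x')}\ \middle|\ x\ne x'\right\}.
$$

The SRG of a class is the union of the SRGs of its members. Let $\operatorname{Disk}(\theta)=\{z\in\mathbb C: |z-(1-\theta)|\le\theta\}$. In polar coordinates,

$$
re^{i\varphi}\in\operatorname{Disk}(\theta)\iff r^2-2(1-\theta)r\cos\varphi+1-2\theta\le0.\tag{4}
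$$

Products of subsets of $\mathbb C$ are taken elementwise.

**Fact 4** ([20], with its composition rule applied inductively). *We have $T\in\mathcal N_\theta$ if and only if $\mathcal G(T)\subseteq\operatorname{Disk}(\theta)$. Moreover, $\mathcal G(\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1})=\operatorname{Disk}(\theta_1)\cdots\operatorname{Disk}(\theta_m)$.*

We need the following form of the argument behind this rule.

**Lemma 1.** *Let $w_0,\dots,w_j\in\mathcal K$ satisfy $Q_{\theta_k}(w_{k-1},w_k)\ge0$ for $1\le k\le j$. Suppose $w_j=-\rho w_0\neq0$ with $\rho>0$. Then there are $z_k=r_ke^{i\varphi_k}\in\operatorname{Disk}(\theta_k)$ with*

$$
r_k>0,\qquad \varphi_k\ge0,\qquad \varphi_1+\dots+\varphi_j=\pi,\qquad z_1\cdots z_j=-\rho .
$$

*Proof.* By (1), the norms $\|w_k\|$ are nonincreasing, so no $w_k$ vanishes. The numbers $r_k=\|w_k\|/\|w_{k-1}\|$ and $\varphi_k=\angle(w_{k-1},w_k)$ satisfy (4) with $\theta=\theta_k$. The spherical triangle inequality gives $\sum_k\varphi_k\ge\pi$. Decreasing $\varphi\in[0,\pi]$ preserves (4), so we may scale the angles down until their sum is $\pi$. ∎

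### 2.2 Rays on which an operator is a translation

The next lemma compares three points at a time, so it gives information that the SRG does not record.

**Lemma 2.** *Let $T$ be a restriction of a composition $N_m\cdots N_1$ of averaged operators, and put $y_k=N_k\cdots N_1$ and $y_0=I$. Suppose $T(x+r\nu)=Tx+r\nu$ for all $r\ge0$. Then, for every $x'$, the sequence $\langle\nu,\,y_k(x)-y_k(x')\rangle$ is nonincreasing in $k$.*

*Proof.* The vectors $y_k(x+r\nu)-y_k(x)$ have nonincreasing norms and equal $r\nu$ for $k=0$ and $k=m$. Their norms are therefore constant, and the second line of (1) shows that they all equal $r\nu$. Hence

$$
\|y_k(x+r\nu)-y_k(x')\|^2=r^2\|\nu\|^2+2r\langle\nu,y_k(x)-y_k(x')\rangle+\|y_k(x)-y_k(x')\|^2 .
$$

The left side is nonincreasing in $k$. Subtract $r^2\|\nu\|^2$, divide by $r$, and let $r\to\infty$. ∎

## 3. Tight factorization into averaged operators

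Fix $\theta_1,\dots,\theta_m\in(0,1)$. Let $j$ be the largest index with $\theta_j\ge1/2$, and let $j=0$ if there is none. Define

$$
b_\star=\begin{cases}\min\big(\mathbb R\cap\operatorname{Disk}(\theta_1)\cdots\operatorname{Disk}(\theta_j)\big)&\text{if }j\ge1,\\[2pt] (1-2\theta_1)\cdots(1-2\theta_m)&\text{if }j=0,\end{cases}
\qquad\qquad\theta_\star=\frac{1-b_\star}2 .
$$

We have $b_\star\in(-1,0]$ in the first case and $b_\star\in(0,1)$ in the second. Let $V_\theta:\mathbb R\to\mathbb R$ be the $\theta$-averaged function

$$
V_\theta(x)=(1-\theta)x+\theta|x|.
$$

**Theorem 1.** *For $\theta\in(0,1)$, the following are equivalent.*

- *(a) $\theta\le\theta_\star$.*
- *(b) $\mathcal N_\theta\subseteq\operatorname{Res}(\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1})$.*
- *(c) $V_\theta\in\operatorname{Res}(\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1})$.*

*When they hold, the factors of a $\theta$-averaged operator on $\mathcal H$ can be chosen to act on $\mathcal H^2$.*

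Thus one function on the real line is the hardest instance among all operators on all Hilbert spaces.

The threshold depends on the order of the factors, although the SRG and the Ogura–Yamada coefficient do not. For $(\theta_1,\theta_2,\theta_3)=(\frac12,\frac12,\frac14)$ we have $\theta_\star=\frac12$. For $(\frac14,\frac12,\frac12)$ we have $\theta_\star>\frac12$, because nonzero points of the three disks can have arguments summing to $\pi$. When the last coefficient is at least $1/2$, the SRG gives the exact answer for every disk.

**Corollary 1.** *Let $\theta_m\ge1/2$, and let $D$ be a closed disk centered on the real axis. Every operator with SRG in $D$ belongs to $\operatorname{Res}(\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1})$ if and only if $D\subseteq\mathcal G(\mathcal N_{\theta_m}\cdots\mathcal N_{\theta_1})$.*

For an operator $T$, let $\ell(T)$ be the least $m\ge1$ with $T\in\operatorname{Res}(\mathcal N_{1/2}^m)$, and let $\tau(T)=\inf\{\frac\theta{1-\theta}:T\in\mathcal N_\theta\}$.

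**Corollary 2.** *For $m\ge2$, we have $\mathcal N_\theta\subseteq\operatorname{Res}(\mathcal N_{1/2}^m)$ if and only if $\theta\le\frac12\big(1+\cos^m(\pi/m)\big)$. An operator $T$ is a restriction of a finite composition of resolvents if and only if it is averaged, and then*

$$
\tau(T)\le\ell(T)\le\left\lceil\frac{\pi^2}4\,\tau(T)\right\rceil+1 .
$$

*The constants $1$ and $\pi^2/4$ multiplying $\tau(T)$ are optimal.*

Doubling the dimension is necessary in general, however many resolvents are used.

**Proposition 1.** *Let $\theta\in(1/2,1)$ satisfy $(2\theta-1)^2>\frac{d-1}{d+1}$. There is a $\theta$-averaged operator on $\mathbb R^d$ that is not a restriction of any finite composition of resolvents on a space of dimension less than $2d$.*

### 3.1 Proof of Theorem 1

Clearly (b) implies (c). The rest of the proof has three steps. Step 1 constructs a polygon in the plane. Step 2 lifts it to a factorization, which shows that (a) implies (b). Step 3 shows that (c) implies (a).

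**Step 1.** We construct $b_0,\dots,b_m\in\mathbb C$ with $b_0=1$, $b_m=b_\star$, and

$$
Q_{\theta_k}(b_{k-1},b_k)\ge0,\qquad\operatorname{Re}b_{k-1}\ge\operatorname{Re}b_k\qquad(1\le k\le m).\tag{5}
$$

If $j=0$, take $b_k=(1-2\theta_1)\cdots(1-2\theta_k)$. If $j\ge1$ and $b_\star=0$, take $b_k=1$ for $k<j$ and $b_k=0$ for $k\ge j$.

Now let $j\ge1$ and $b_\star<0$. Apply Lemma 1 to the partial products of any representation of $b_\star$. This gives

$$
b_\star=z_1\cdots z_j,\qquad z_k=r_ke^{i\varphi_k}\in\operatorname{Disk}(\theta_k),\qquad r_k>0,\quad\varphi_k\ge0,\quad\textstyle\sum_{k\le j}\varphi_k=\pi .
$$

Put $b_k=z_1\cdots z_k$ for $k\le j$ and $b_k=b_\star$ for $k>j$. The first condition in (5) holds. It remains to prove the second for $k\le j$.

No representation of $b_\star$ has a factor in the interior of its disk. Otherwise, multiplying that factor by $1+\varepsilon$ would contradict the minimality of $b_\star$. Hence

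$$
z_k=1-\theta_k+\theta_ke^{it_k}\quad\text{with}\quad 0\le\varphi_k\le t_k\le\pi .
$$

We claim that $\psi_k=t_k-\varphi_k\in[0,\pi]$ does not depend on $k$. For $w\in\mathbb C$,

$$
\frac{d}{d\varepsilon}\big|z_ke^{\varepsilon w}-(1-\theta_k)\big|^2\Big|_{\varepsilon=0}=2\theta_kr_k\langle w,e^{i\psi_k}\rangle .
$$

Suppose $\psi_k\ne\psi_l$, and take $w=e^{i\psi_l}-e^{i\psi_k}$. Then $\langle w,e^{i\psi_k}\rangle<0$ and $\langle-w,e^{i\psi_l}\rangle<0$. For small $\varepsilon>0$, the points $z_ke^{\varepsilon w}$ and $z_le^{-\varepsilon w}$ are interior to their disks and have product $z_kz_l$. This is impossible, so all $\psi_k$ have a common value $\psi$.

Since $\theta_j\ge1/2$, the nonzero number

$$
z_je^{-it_j/2}=\cos(t_j/2)+i(2\theta_j-1)\sin(t_j/2)
$$

has argument in $[0,\pi/2]$. Thus $\varphi_j\ge t_j/2$, that is, $\psi\le\varphi_j$.

Using $1-z_k=-2i\theta_k\sin(t_k/2)e^{it_k/2}$, we get

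$$
\operatorname{Re}(b_{k-1}-b_k)=2\theta_k|b_{k-1}|\sin(t_k/2)\,\sin\Big(\varphi_1+\dots+\varphi_{k-1}+\frac{\varphi_k+\psi}2\Big).
$$

Because $\psi\le\varphi_j$ and $k\le j$, the last angle lies between $0$ and $\varphi_1+\dots+\varphi_j=\pi$. This proves (5).

**Step 2.** Let $T\in\mathcal N_\theta$ act on $\mathcal H$, with $\theta\le\theta_\star$. Write $T=(1-\theta_\star)I+\theta_\star N$ with $N$ nonexpansive, and define $p,q$ as in (3). Set

$$
y_k(x)=p(x)+b_k\,q(x)\in\mathcal H^2 .
$$

Then $y_0(x)=x$ and $y_m(x)=Tx$.

Let $\Delta$ denote the difference between values at two points $x,x'\in\mathcal H$. Expanding the second line of (1) with (2) gives

$$
Q_{\theta_k}(\Delta y_{k-1},\Delta y_k)=Q_{\theta_k}(b_{k-1},b_k)\,\|\Delta q\|^2+2\theta_k\operatorname{Re}(b_{k-1}-b_k)\,\langle\Delta p,\Delta q\rangle .
$$

Both terms are nonnegative by (3) and (5). By the first line of (1), the map

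$$
y_{k-1}(x)\mapsto\frac{y_k(x)-(1-\theta_k)y_{k-1}(x)}{\theta_k}
$$

is therefore well defined and nonexpansive on $y_{k-1}(\mathcal H)$. Fact 2 extends it to a nonexpansive operator $M_k$ on $\mathcal H^2$.

The operator $N_k=(1-\theta_k)I+\theta_kM_k$ is $\theta_k$-averaged and maps $y_{k-1}(x)$ to $y_k(x)$. Hence $N_m\cdots N_1x=Tx$ for all $x\in\mathcal H$.

**Step 3.** Suppose $V_\theta$ is a restriction of $N_m\cdots N_1$, where $N_k\in\mathcal N_{\theta_k}$ acts on $\mathcal K$. Let $\nu\in\mathcal K$ be the unit vector $1\in\mathbb R$. Put

$$
\beta=1-2\theta,\qquad w_k=N_k\cdots N_1(0)-N_k\cdots N_1(-\nu).
$$

Then $w_0=\nu$, $w_m=\beta\nu$, and $Q_{\theta_k}(w_{k-1},w_k)\ge0$. Since $V_\theta$ is the identity on $[0,\infty)$, Lemma 2 shows that $\langle\nu,w_k\rangle$ is nonincreasing. We must prove $\beta\ge b_\star$.

First let $\beta>0$. If $j\ge1$, then $\beta>0\ge b_\star$. If $j=0$, the first line of (1) gives $\|w_k\|\ge(1-2\theta_k)\|w_{k-1}\|$, and again $\beta\ge b_\star$.

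Now let $\beta\le0$. Suppose $k>j$ and $w_k=\beta\nu$. The third line of (1) gives

$$
(1-2\theta_k)\|w_{k-1}-w_k\|^2\le2\theta_k\beta\,\langle w_{k-1}-w_k,\nu\rangle\le0 .
$$

As $\theta_k<1/2$, we get $w_{k-1}=w_k$. Downward induction yields $w_j=\beta\nu$, which forces $j\ge1$. If $\beta=0$, then $\beta\ge b_\star$. If $\beta<0$, Lemma 1 gives $\beta\in\operatorname{Disk}(\theta_1)\cdots\operatorname{Disk}(\theta_j)$, so $\beta\ge b_\star$. ∎

*Remark.* If $\mathcal H$ is infinite-dimensional, no enlargement is needed to match $T$ on a finite set $X$. Let $E$ be the span of $X\cup T(X)$, identify $iE$ with a subspace of $E^\perp$, and carry out Step 2 for $x\in X$. In particular, for $\theta\le\theta_\star$, every finite trajectory of a $\theta$-averaged operator is a trajectory of a composition on the same space.

### 3.2 Proofs of Corollaries 1 and 2

We begin with Corollary 1, where $j=m$. If $D$ lies in the SRG of the class of compositions, then $D\cap\mathbb R\subseteq[b_\star,1]$ by Fact 4. Hence $D\subseteq\operatorname{Disk}(\theta_\star)$, and Theorem 1 applies. Conversely, multiplication by $z\in D$ on $\mathbb C$ has SRG $\{z,\bar z\}\subseteq D$. If it is a restriction of a composition $S$, then $z\in\mathcal G(S)$.

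For Corollary 2, let all $\theta_k=1/2$ and $m\ge2$. A nonzero point $re^{i\varphi}$ of $\operatorname{Disk}(1/2)$ satisfies $0<r\le\cos\varphi$. By concavity of $\log\cos$, the numbers in Lemma 1 satisfy

$$
\rho\le\prod_{k=1}^m\cos\varphi_k\le\cos^m(\pi/m).\tag{6}
$$

The choice $z_k=\cos(\pi/m)e^{i\pi/m}$ attains this bound. So $b_\star=-\cos^m(\pi/m)$, which proves the first claim.

By Fact 1, a restriction of a finite composition of resolvents is averaged, and $\tau(T)\le\ell(T)$. Conversely, let $T$ be averaged and put $\tau=\tau(T)$. If $\tau\le1$, then $\ell(T)=1$. Otherwise, $T\in\mathcal N_\theta$ with

$$
2\theta-1=\frac{\tau-1}{\tau+1}\le e^{-2/\tau}.
$$

Let $m=\lceil\pi^2\tau/4\rceil+1\ge4$. The product formula $\cos(\pi/m)=\prod_{n\text{ odd}}\big(1-\frac4{n^2m^2}\big)$ and the bound $-\log(1-u)\le\frac u{1-u}$ give

$$
-m\log\cos(\pi/m)\le\frac{\pi^2}{2(m-4/m)}\le\frac{\pi^2}{2(m-1)}\le\frac2\tau .
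$$

Thus $2\theta-1\le\cos^m(\pi/m)$, and $\ell(T)\le m$.

It remains to check optimality. Since $\cos^m(\pi/m)=1-\frac{\pi^2}{2m}+O(m^{-2})$, Theorem 1 gives $\ell(V_\theta)/\tau(V_\theta)\to\pi^2/4$ as $\theta\to1$. For the other constant, let $T$ be multiplication by $z^m$, where $z=e^{it}\cos t$. Then $\ell(T)\le m$, while $\tau(T)=|1-z^m|^2/(1-|z|^{2m})\to m$ as $t\to0$. ∎

### 3.3 Proof of Proposition 1

Let $C\subset\mathbb R^d$ be a regular simplex with vertices $v_0,\dots,v_d$ and edges of length $1$. The operator $T=I-2\theta P_C$ is $\theta$-averaged because $I-2P_C$ is nonexpansive. Suppose $T$ is a restriction of $N_m\cdots N_1$, where the $N_k$ are resolvents on $\mathcal K$.

Put $y_k=N_k\cdots N_1$, and interpolate linearly to define $y_t$ for $t\in[0,m]$. Since $Q_{1/2}(u,v)=\langle u-v,v\rangle$, every distance $\|y_t(x)-y_t(x')\|$ is nonincreasing in $t$. As $Tv_a=(1-2\theta)v_a$, we have

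$$
2\theta-1\le\|y_t(v_a)-y_t(v_b)\|\le1\qquad(a\ne b).\tag{7}
$$

Let $\nu$ be the outer normal of a facet containing $v_a$ and $v_b$. Then $T(v_a+r\nu)=Tv_a+r\nu$ for $r\ge0$. By Lemma 2, $\langle\nu,y_t(v_a)-y_t(v_b)\rangle$ is nonincreasing. It vanishes at $t=0$ and $t=m$, so it vanishes for all $t$.

These normals span the orthogonal complement of $v_a-v_b$ in $\mathbb R^d$. The $\mathbb R^d$-component of $y_t(v_a)-y_t(v_b)$ therefore equals $s_{ab}(t)(v_a-v_b)$ for some scalar $s_{ab}(t)$. Summing around triangles shows that all $s_{ab}(t)$ agree. Their common value moves continuously from $1$ to $1-2\theta<0$, so it vanishes at some $t$. At this time, the points $u_a=y_t(v_a)$ lie in a translate of the orthogonal complement of $\mathbb R^d$ in $\mathcal K$.

These $d+1$ points are affinely independent. To see this, let $\sum_a\lambda_a=0$ and $\sum_a|\lambda_a|=2$. Separating pairs of equal and opposite signs and using (7), we get

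$$
\Big\|\sum_a\lambda_au_a\Big\|^2=-\frac12\sum_{a\ne b}\lambda_a\lambda_b\|u_a-u_b\|^2\ge(2\theta-1)^2-1+\frac12\sum_a\lambda_a^2\ge(2\theta-1)^2-\frac{d-1}{d+1}>0 .
$$

Hence the orthogonal complement has dimension at least $d$. ∎

## 4. Tight factorization into proximal operators and projections

The resolvents that occur in convex minimization are proximal operators. They must satisfy cyclic monotonicity inequalities on arbitrarily many points, and the factors of Section 3 need not do so. We show that this requirement does not change the optimal number of factors for the classes $\mathcal L_\rho$.

**Theorem 2.** *Let $m\ge3$ and $\rho>0$. The following are equivalent.*

- *(a) $\rho\le\cos^m(\pi/m)$.*
- *(b) $\mathcal L_\rho\subseteq\operatorname{Res}(\mathcal N_{1/2}^m)$.*
- *(c) For every $T\in\mathcal L_\rho$ on $\mathcal H$, there are closed proper convex functions $f_1,\dots,f_m$ on $\mathcal H^2$ such that $\operatorname{Prox}_{f_m}\cdots\operatorname{Prox}_{f_1}x=Tx$ for all $x\in\mathcal H$.*
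- *(d) For every $T\in\mathcal L_\rho$ on $\mathcal H$, bounded $B\subset\mathcal H$, and $\varepsilon>0$, there are nonempty closed convex sets $C_1,\dots,C_m\subseteq\mathcal H^2\times\mathbb R$ such that $\|P_{C_m}\cdots P_{C_1}x-Tx\|\le\varepsilon$ for all $x\in B$.*

If the number of factors is unrestricted, half-spaces suffice.

**Theorem 3.** *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, let $B\subset\mathbb R^d$ be compact, and let $\varepsilon>0$. There are closed half-spaces $H_1,\dots,H_n\subset\mathbb R^{2d+1}$ such that*

$$
\|P_{H_n}\cdots P_{H_1}(x,0)-(Tx,0)\|\le\varepsilon\qquad\text{for all }x\in B .
$$

A limit of such compositions is nonexpansive, so Theorem 3 characterizes nonexpansive operators. A half-space projection has the form $x\mapsto x-\max\{\langle w,x\rangle-b,0\}\,w$ with $\|w\|=1$, which is a residual ReLU layer with one neuron. This gives the network interpretation mentioned in Section 1.1.

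Both proofs use the following telescoping estimate. If $S_1,\dots,S_n$ are nonexpansive and $u_0,\dots,u_n$ are any points, then

$$
\|S_n\cdots S_1u_0-u_n\|\le\sum_{k=1}^n\|S_ku_{k-1}-u_k\|.\tag{8}
$$

### 4.1 Proof of Theorem 2

Clearly (c) implies (b). Step 1 constructs a pair of polygons. Steps 2 and 3 use them to derive (c) and (d) from (a). Step 4 derives (a) from either (b) or (d).

**Step 1.** Put $\alpha=\pi/m$, $c=\cos\alpha$, and $n=\lfloor m/2\rfloor$. Let $\sigma=1$ if $m$ is even and $\sigma=1/c$ if $m$ is odd. Define

$$
b_k=c^ke^{ik\alpha},\qquad a_k=\begin{cases}\bar b_k&0\le k\le n,\\-\sigma b_k&n<k\le m.\end{cases}
$$

Then $a_0=b_0=1$, $b_m=-c^m$, and $a_m=\sigma c^m\ge c^m$. We claim that there are $\mu_k\ge0$ such that

$$
\begin{aligned}
\langle a_{k-1}-a_k,a_k\rangle&=\langle b_{k-1}-b_k,b_k\rangle=0,\\
\langle a_{k-1}-a_k,b_k\rangle&=\langle b_{k-1}-b_k,a_k\rangle=\mu_k .
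\end{aligned}\tag{9}
$$

For every $k$, we have $b_{k-1}-b_k=-i\tan(\alpha)\,b_k$. For $k\le n$, we also have $a_{k-1}-a_k=i\tan(\alpha)\,\bar b_k$. Then (9) holds with $\mu_k=c^{2k}\tan(\alpha)\sin(2k\alpha)$, which is nonnegative because $2k\alpha\le\pi$.

For $k>n$, the number $a_k$ is a real multiple of $b_k$, and $a_{k-1}-a_k$ is a real multiple of $ib_k$. This is immediate for $k>n+1$. For $k=n+1$, it follows from $a_n=-b_n$ when $m$ is even, and from $a_n=a_{n+1}$ when $m$ is odd. So (9) holds with $\mu_k=0$.

**Step 2.** Let $T\in\mathcal L_\rho$ with $\rho\le c^m$. The operator $T-\frac{a_m+b_m}2I$ has Lipschitz constant at most $c^m+\frac{a_m-c^m}2=\frac{a_m-b_m}2$. Hence

$$
T=\frac{a_m+b_m}2I+\frac{a_m-b_m}2N
$$

with $N$ nonexpansive. With $p,q$ as in (3), define

$$
y_k(x)=a_kp(x)+b_kq(x),\qquad g_k(x)=y_{k-1}(x)-y_k(x),\qquad F_k(x)=\mu_k\langle p(x),q(x)\rangle .
$$

Then $y_0(x)=x$ and $y_m(x)=Tx$. By (2) and (9),

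$$
\langle g_k(x),y_k(x')\rangle=\mu_k\big(\langle p(x),q(x')\rangle+\langle q(x),p(x')\rangle\big).
$$

Together with (3), this gives

$$
F_k(x')-F_k(x)-\langle g_k(x),y_k(x')-y_k(x)\rangle=\mu_k\langle p(x)-p(x'),q(x)-q(x')\rangle\ge0.\tag{10}
$$

Define the closed convex function

$$
f_k(y)=\sup_{x\in\mathcal H}\big\{F_k(x)+\langle g_k(x),y-y_k(x)\rangle\big\},\qquad y\in\mathcal H^2 .
$$

By (10), $f_k(y_k(x))=F_k(x)$. So $f_k$ is proper and $g_k(x)\in\partial f_k(y_k(x))$. The latter says that $\operatorname{Prox}_{f_k}(y_{k-1}(x))=y_k(x)$, which proves (c).

**Step 3.** Let $R>0$. Put $h_k=kR$ for $0\le k<m$, $h_m=0$, and $\lambda_k=h_k-h_{k-1}$, so that $|\lambda_k|\ge R$. Define

$$
C_k=\{(y,t)\in\mathcal H^2\times\mathbb R: f_k(y)\le\lambda_k(t-h_k)\}.
$$

Fix $x$ and put $\eta=F_k(x)/\lambda_k$. The point $(y_k(x),h_k+\eta)$ lies in $C_k$, and every $(y,t)\in C_k$ satisfies

$$
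\langle g_k(x),y-y_k(x)\rangle\le f_k(y)-F_k(x)\le\lambda_k(t-h_k-\eta).
$$

Thus $(g_k(x),-\lambda_k)$ is an outer normal to $C_k$ at that point, and

$$
P_{C_k}\big(y_{k-1}(x),\,h_{k-1}+\eta\big)=\big(y_k(x),\,h_k+\eta\big).
$$

By nonexpansiveness, $P_{C_k}(y_{k-1}(x),h_{k-1})$ is within $2|\eta|$ of $(y_k(x),h_k)$. Estimate (8) now gives

$$
\|P_{C_m}\cdots P_{C_1}(x,0)-(Tx,0)\|\le\frac2R\sum_{k=1}^m|F_k(x)| .
$$

Each $F_k$ is bounded on $B$, so (d) follows by taking $R$ large.

**Step 4.** Take $T=-\rho I$ on $\mathbb R$. Let $w_k$ be the difference of the images of $1$ and $0$ under the first $k$ factors. Under (b), these vectors satisfy the hypotheses of Lemma 1 with all $\theta_k=1/2$. Under (d), they lie in the unit ball of $\mathbb R^3$, and a subsequential limit as $\varepsilon\to0$ satisfies those hypotheses. In both cases, (6) gives (a). ∎

### 4.2 Proof of Theorem 3

Let $C$ be a nonempty compact convex set in a Euclidean space. For $s>0$, let $C^s=\{x:\operatorname{dist}(x,C)\le s\}$, and let $P_s$ be the projection onto $C^s$. This map moves $x$ along the segment toward $P_Cx$ until it reaches $C^s$. Hence $\|P_sx-P_Cx\|\le s$, and $P_sP_t=P_s$ for $s\le t$.

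Call a finite composition of half-space projections a *sweep*. Step 1 approximates $P_s$ by a sweep near $C^s$. Step 2 chains these approximations. Step 3 combines the result with Theorem 2.

**Step 1.** We show that for $0<\delta\le s$ there is a sweep $S$ with

$$
\|Sx-P_sx\|\le2\delta^{3/2}s^{-1/2}\qquad\text{for all }x\in C^{s+\delta}.\tag{11}
$$

Put $\eta=\delta^2/s$, and choose a polytope $\Pi$ with $C^s\subseteq\Pi\subseteq C^{s+\eta/2}$. Let $U$ be the composition of the projections onto the half-spaces defining $\Pi$. By Fact 3, the $1$-Lipschitz functions $x\mapsto\operatorname{dist}(U^nx,\Pi)$ tend to zero pointwise, hence uniformly on compact sets. So some $S=U^n$ maps $C^{s+\delta}$ into $C^{s+\eta}$.

On $C^s$, both $S$ and $P_s$ are the identity. Let $x\in C^{s+\delta}\setminus C^s$, and translate so that $P_Cx=0$. Write $x=(s+\xi)\nu$ with $\|\nu\|=1$ and $0<\xi\le\delta$, and put $v=x-Sx$. Since $\langle\cdot,\nu\rangle\le0$ on $C$ and $Sx\in C^{s+\eta}$, we have

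$$
\langle v,\nu\rangle\ge\xi-\eta .
$$

Each half-space of the sweep contains the ball $\{z:\|z\|\le s\}$. The point $Sx$ either equals $x$ or lies on the boundary of one of these half-spaces, so $\|Sx\|\ge s$. For $z$ in the ball, we have $\|Sx-z\|\le\|x-z\|$, and hence

$$
2\langle v,z\rangle\le\|x\|^2-\|Sx\|^2\le2s\xi+\xi^2 .
$$

Maximizing over $z$ gives $\|v\|\le\xi+\xi^2/(2s)$. Therefore

$$
\|Sx-P_sx\|^2=\|v-\xi\nu\|^2\le\frac{\xi^3}s+\frac{\xi^4}{4s^2}+2\xi\eta\le\frac{4\delta^3}s ,
$$

which is (11).

**Step 2.** Let $K$ be compact and $s>0$. Choose $D>0$ with $K\subseteq C^{s+D}$, and let $\delta=D/L\le s$ for a large integer $L$. For $0\le l<L$, let $S_l$ be the sweep of Step 1 at level $s+l\delta$. For $x\in K$, apply (8) along the points $P_{s+l\delta}x$, with $l$ decreasing from $L$ to $0$. This gives

$$
\|S_0S_1\cdots S_{L-1}x-P_Cx\|\le s+2L\delta^{3/2}s^{-1/2}=s+2D\sqrt{\delta/s}.
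$$

Taking $s$ small and then $L$ large shows that sweeps approximate $P_C$ uniformly on $K$. The same holds for unbounded closed convex $C$, because intersecting $C$ with a closed ball containing $P_C(K)$ does not change the projection on $K$.

**Step 3.** Since $\cos^m(\pi/m)\to1$, there is $m\ge3$ such that $T'=\cos^m(\pi/m)\,T$ is within $\varepsilon/3$ of $T$ on $B$. Theorem 2 provides $C_1,\dots,C_m\subseteq\mathbb R^{2d+1}$ such that $P_{C_m}\cdots P_{C_1}$ is within $\varepsilon/3$ of $T'$ on $B$.

By Step 2, each $P_{C_k}$ is within $\varepsilon/(3m)$ of a sweep on the compact set $P_{C_{k-1}}\cdots P_{C_1}(B)$. By (8), the composition of these sweeps is within $\varepsilon$ of $T$ on $B$. ∎
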